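# The Detection Threshold of an Arbitrary Change in High-Dimensional Correlation Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many observations are needed to detect a given change $\Delta$ in the correlation matrix of a sequence of $p$-dimensional Gaussian vectors, when the labels and signs of the variables involved are unknown. Existing answers concern particular classes of changes. Under a bounded spectrum condition, we give the answer for every $\Delta$, up to one factor $\log p$ and for any ratio of dimension to sample size. It is determined by the densest principal submatrices of $\Delta$ and of $\Delta^2$. In particular, two changes whose entries have the same magnitudes can need sample sizes that differ by a power of $p$. The lower bound holds even if the baseline and the change point are known. The upper bound is attained by a signflip test that knows neither, uses only the signs of the data and controls its level in finite samples. We also construct one fast test that does not know $\Delta$. Up to logarithmic factors, it succeeds whenever any sum of functions of $O(\log p)$ variables separates the hypotheses.

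**MSC subject classifications:** Primary 62H15, 62C20; secondary 60E15.

**Keywords:** Change point detection, correlation matrix, signflip test, detection threshold, random signed permutation.

## 1. Introduction

A basic question in change point analysis is how long a new regime must be observed before it can be told apart from the old one. For the correlations among many financial, genetic or economic series, the answer depends on the shape of the change as well as on its size. A change may affect one pair of variables, all pairs containing one variable, a block, or an irregular network of pairs with different weights and signs.

The high-dimensional literature has treated these shapes one at a time. Optimal rates are known for changes measured by the largest entry [5], by the Frobenius norm [6], and for sparse spikes [4]. Equal positive correlations on an unknown set of variables are studied in [1, 2]. For change points, [7] estimates the location after a screening step, [23] obtains optimal localization rates in operator norm, and [15] obtains testing rates in terms of sparse eigenvalues. These results do not determine whether an arbitrary given change can be detected.

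Li and Gao [13] proposed a test for correlation changes that compares the largest of the aggregated squared entrywise differences with a threshold generated by random signflips. They were especially interested in changes near the end of the sample and in the gain from a large dimension. The level and power of their test are studied by simulation, and the power varies considerably with the shape of the change. This raises two questions. How close to the end of the sample can a given change be detected? Do its squared entries determine the answer?

The closest results for arbitrary shapes concern random graphs. Elimelech and Huleihel [8] characterize the detectability of an unweighted planted subgraph, for fixed edge probabilities, by its number of edges, maximum degree and maximum density. Their bounds are not tight in general when the signal per edge vanishes. Yu, Zadik and Zhang [24] show that star counts are optimal among polynomials of constant degree, and [16] treats inhomogeneous submatrices in Gaussian noise. In all these models the noise entries are independent. In ours, the $p(p-1)/2$ sample correlations may be computed from far fewer than $p$ vectors.

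This paper answers both questions. Let $m^*$ be the length of the shortest segment in which a change $\Delta$, known up to the labels and signs of the variables, can be detected. When the spectra are bounded above and below, we prove that
$$
\frac{c}{\Psi(\Delta)}\le \max(m^*,\log p)\le\frac{C\log p}{\Psi(\Delta)},\qquad
\Psi(\Delta)=\max_{S}\max\left\{\frac{\|\Delta_S\|_F^2}{|S|},\ \frac{\|(\Delta^2)_S\|_F}{\sqrt{p|S|}}\right\}. \tag{1}
$$
Here $A_S$ is the principal submatrix of $A$ on a nonempty set $S$ of variables. Both ends of (1) are attained. The second term in $\Psi$ depends on the signs of the entries, and it makes the answer to the second question negative. To our knowledge, (1) is the first such characterization for arbitrary covariance or correlation alternatives. The main difficulty is the lower bound, for which we prove a dimension-free exponential inequality for random signed permutations.

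Section 2 introduces the model and a fast signflip test. Section 3 presents the upper and lower bounds behind (1), and a lower bound that nearly matches the fast test within a large class of statistics. Section 4 derives (1) and works out examples. Section 5 concludes. All proofs are in the Appendix.

## 2. Detection of a Change Point

Let $\boldsymbol x_1,\dots,\boldsymbol x_T\in\mathbb R^p$ be independent centred Gaussian vectors with unit variances, where $p\ge2$ and $T\ge4$. We test
$$
H_0:\ \mathrm{corr}(\boldsymbol x_1)=\dots=\mathrm{corr}(\boldsymbol x_T).
$$
Our tests use only the sign vectors $\boldsymbol s_t=\mathrm{sign}(\boldsymbol x_t)$. They therefore apply unchanged to observations $y_{ti}=v_{ti}x_{ti}$ with arbitrary positive, possibly random, volatilities $v_{ti}$. Multivariate Student $t$ data are one example. Our lower bounds allow full observation of the $\boldsymbol x_t$.

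Write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\langle A,B\rangle=\mathrm{tr}(A^\top B)$. A *pattern* is a symmetric $p\times p$ matrix with zero diagonal. A *signed permutation* $g=(\pi,\omega)$ consists of a permutation $\pi$ of $[p]=\{1,\dots,p\}$ and signs $\omega\in\{\pm1\}^p$. It acts by
$$
(gx)_i=\omega_ix_{\pi(i)},\qquad (A^g)_{ij}=\omega_i\omega_jA_{\pi(i)\pi(j)}.
$$
We write $\mathbb E_g$ for the average over all $g$.

Fix a baseline correlation matrix $R$, a pattern $\Delta\ne0$ and a change point $t_0$. The shorter of the two segments has length $m=\min(t_0,T-t_0)$. Under the alternative $\mathbb P_g$, the correlation matrix is $R+\Delta^g$ on that segment and $R$ on the other. Under $\mathbb P_0$ it is $R$ throughout.

For $t\le T/2$, define the contrasts
$$
Z_t=\boldsymbol s_{T+1-t}\boldsymbol s_{T+1-t}^\top-\boldsymbol s_t\boldsymbol s_t^\top .
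$$
For signs $\sigma=(\sigma_t)$ and a window length $h\le T/4$, put
$$
U_h=\frac1h\sum_{t=1}^h\sigma_tZ_t,\qquad U_h'=\frac1h\sum_{t=h+1}^{2h}\sigma_tZ_t .
$$
Let $\mathcal H$ be a set of window lengths and $\mathcal F$ a finite family of linear maps on matrices, with matrix or scalar values. Our statistic is
$$
W(\sigma)=\max_{h\in\mathcal H}\ \max_{\Lambda\in\mathcal F}\ h\,\langle\Lambda U_h,\Lambda U_h'\rangle . \tag{2}
$$

> **Algorithm 1: Signflip test.**
>
> **Input:** sign vectors $\boldsymbol s_1,\dots,\boldsymbol s_T$, level $\alpha\in(0,1/2)$, sets $\mathcal F$ and $\mathcal H$.
>
> 1. Compute $W_0=W(1,\dots,1)$.
> 2. For $b=1,\dots,q$, where $q=\lceil1/\alpha\rceil$, draw independent uniform signs $\sigma^{(b)}$ and compute $W_b=W(\sigma^{(b)})$.
> 3. Reject $H_0$ if $W_0>\max_{1\le b\le q}W_b$. If there is no window with $h\le T/4$, do not reject.

The *three-scale test* is Algorithm 1 with the following choices. The set $\mathcal H$ consists of the powers of two between $\log(p\log T)$ and $T/4$. The family $\mathcal F$ consists of the maps
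$$
\Lambda_MX=|M|^{-1/4}\big(X_{ij}1\{(i,j)\in M\}\big)_{i,j},
$$
where $M$ is a single entry, a single row, or the whole matrix. The test takes $O(qp^2T)$ operations. Its power is governed by
$$
\Phi(\Delta)=\max\left\{\max_{i,j}\Delta_{ij}^2,\ \ \frac1{\sqrt p}\max_i\sum_j\Delta_{ij}^2,\ \ \frac1p\|\Delta\|_F^2\right\}. \tag{3}
$$

We need one assumption on the alternative.

**Assumption 1.** For some $K\ge2$,
$$
\lambda_{\min}(R)+\lambda_{\min}(\Delta)\ge1/K,\qquad \lambda_{\max}(R)+\lambda_{\max}(\Delta)\le K .
$$

Since $\mathrm{tr}\,\Delta=0$, this implies that $R$ and every $R+\Delta^g$ have spectrum in $[1/K,K]$, and that $\|\Delta\|\le K$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $K$ and $\alpha$, and their values may differ between occurrences.

The first theorem gives the level of Algorithm 1 and the power of the three-scale test.

**Theorem 2.1.** *(i) Under $H_0$, whatever the common correlation matrix, Algorithm 1 rejects with probability at most $\alpha$.*

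*(ii) Under Assumption 1, if $m\,\Phi(\Delta)\ge C\log(p\log T)$, then the three-scale test rejects with probability at least $1-\alpha$ under every $\mathbb P_g$.*

**Remark 2.1.** Taking the largest of $q$ signflipped statistics as the threshold follows [13]. There each entry of the data is flipped, which also removes the baseline correlation. Flipping $Z_t$ exchanges observations $t$ and $T+1-t$, so it preserves the null distribution. The comparison of the two ends of the sample over dyadic windows comes from [14].

## 3. Limits of Detection

For a pattern $A$, define
$$
\mu(A)=\max_{S\neq\emptyset}\frac{\|A_S\|_F^2}{|S|},\qquad
\nu(A)=\max_{S\ne\emptyset}\frac{\|(A^2)_S\|_F}{\sqrt{p|S|}},\qquad
\Psi(A)=\max\{\mu(A),\nu(A)\}. \tag{4}
$$
Taking $|S|=2$ or $|S|=p$ in $\mu$, and $|S|=1$ in $\nu$, gives the three terms of (3). Hence $\Phi(A)\le\Psi(A)\le\|A\|^2$.

Each term of $\Psi$ corresponds to a scan. Let $\Pi_S$ be the coordinate projection on $S$, and write $\mu,\nu$ for $\mu(\Delta),\nu(\Delta)$. If $S$ attains $\mu$ and $k=|S|$, the first scan uses the maps
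$$
\Lambda_\gamma X=\frac{\langle(\Pi_S\Delta\Pi_S)^\gamma,X\rangle}{k\sqrt{\mu}}, \tag{5}
$$
where $\gamma$ runs over all signed permutations. If $S$ attains $\nu$ and $k=|S|$, the second scan uses
$$
\Lambda_\gamma X=\frac{(G^\gamma)^{1/2}X}{\sqrt{pk\nu}},\qquad G=\Pi_S\Delta^2\Pi_S . \tag{6}
$$
The second scan searches only for the $k$ variables in $S$. It sums their evidence over all other variables without trying to identify which of those have changed.

**Theorem 3.1.** *Let Assumption 1 hold. For one of the families (5) and (6) and one window length, both chosen from $(\Delta,K,\alpha)$ alone, Algorithm 1 rejects with probability at least $1-\alpha$ under every $\mathbb P_g$ whenever*
$$
m\,\Psi(\Delta)\ge C\log p .
$$

One might expect scans of $\Delta^3$, or of other polynomials in the entries, to help further. The following inequality is the reason they do not.

**Theorem 3.2.** *There are absolute constants $c,C>0$ such that, for all $p$ and all patterns $A,A'$ with $\max\{\Psi(A),\Psi(A')\}\le\varepsilon\le c$,*
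$$
\mathbb E_g\exp\langle A,(A')^g\rangle\le\exp(C\varepsilon^2).
$$

The next theorem is the main result. Let $\overline{\mathbb P}=\mathbb E_g\mathbb P_g$, and let $\mathrm{TV}$ denote total variation distance.

**Theorem 3.3.** *Under Assumption 1,*
$$
\mathrm{TV}(\mathbb P_0,\overline{\mathbb P})\le C\{(m+\log p)\,\Psi(\Delta)\}^{1/4}.
$$
*If at least half of the rows of $\Delta$ are zero, the term $\log p$ can be omitted.*

Thus, for every test, there is a $g$ at which the power exceeds the level by at most this amount. This holds even if the test knows $R$, $\Delta$ and $t_0$, and however long the other segment is. When $R=I_p$, a test that is invariant under relabelling and sign changes of the variables has the same power at every $g$. For such tests, which include that of [13], the bound applies to the single alternative $I_p+\Delta$.

**Remark 3.1.** Theorem 3.3 does not follow from Theorem 3.2 by the usual second moment method. For $R=I_p$, the second moment of the likelihood ratio is infinite once $\lambda_{\max}(\Delta)\ge1$. We use Theorem 3.2 to control the Hermite components of degree up to a small multiple of $1/\Psi$. A separate entropy bound then disposes of the higher degrees.

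The scans (5) and (6) can take exponential time, so we also ask what simpler statistics can achieve. Say that $f$ has *order $D$* if $f=\sum_{|S|\le D}f_S$, where $f_S\in L^2(\mathbb P_0)$ is an arbitrary function of the entire time series of the variables in $S$. Sums of pairwise statistics have order 2, whether they use ranks, thresholds or CUSUMs. Polynomials of degree $D$ have order $D$. This is a version of coordinate degree [12], a standard proxy for computational cost.

**Theorem 3.4.** *Under Assumption 1, if $D(m+D)\Phi(\Delta)\le c$, then every statistic $f$ of order $D$ satisfies*
$$
|\mathbb E_{\overline{\mathbb P}}f-\mathbb E_{\mathbb P_0}f|\le C\,D(m+D)\,\Phi(\Delta)\sqrt{\mathrm{Var}_{\mathbb P_0}f}.
$$

For $m\ge D$, a statistic of order $D$ therefore needs $m\ge c/(D\Phi)$ to move its mean by one null standard deviation, even if it is designed for $\Delta$. The three-scale test needs only $m\ge C\log(p\log T)/\Phi$, and it does not know $\Delta$.

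## 4. The Shortest Detectable Tail

Let $m^*=m^*(R,\Delta)$ be the smallest $m$ such that, for some $T\ge2m$, there is a test with level at most $\alpha$ under $\mathbb P_0$ and power at least $1-\alpha$ under every $\mathbb P_g$. Such a test forces $\mathrm{TV}(\mathbb P_0,\overline{\mathbb P})\ge1-2\alpha$. Since $\Psi(\Delta)\le K^2$, Theorems 2.1(i), 3.1 and 3.3 give the following.

**Corollary 4.1.** *The bounds (1) hold for every $R$ and $\Delta$ satisfying Assumption 1.*

We illustrate the result with four patterns. Their nonzero entries are $\pm\delta$, with $\delta$ small enough for Assumption 1.

- Case 1: the changed pairs form a graph of bounded degree.
- Case 2: all correlations within a block of $k$ variables change by $\delta$.
- Case 3: all correlations between $a$ variables and $k\ge a$ other variables change by $\delta$.
- Case 4: as in Case 3, but the $a\times k$ block has entries $\pm\delta$ and orthogonal rows.

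**Table 1.** Orders of magnitude of $\Psi$ and $\Phi$.

| | $\Psi/\delta^2$ | $\Phi/\delta^2$ |
|---|---|---|
| Case 1 | $1$ | $1$ |
| Case 2 | $k$ | $\max(1,\,k^2/p)$ |
| Case 3 | $\max(a,\,k\sqrt{a/p})$ | $\max(1,\,k/\sqrt p,\,ak/p)$ |
| Case 4 | $\max(a,\,k/\sqrt p)$ | $\max(1,\,k/\sqrt p,\,ak/p)$ |

Cases 1 and 2 recover familiar rates [4, 5] up to logarithms. In Cases 3 and 4 we have $\mu\asymp a\delta^2$. In Case 3, $\Delta^2$ consists of two constant blocks, and $\nu=\delta^2k\sqrt{a/p}$ is attained on the block of size $a$. In Case 4, $\|\Delta\|^2=k\delta^2$, and $\nu=\delta^2k/\sqrt p$ is attained at a single variable.

Now take $a\asymp p^{1/3}$ and $k\asymp p^{5/6}$. Then $\Psi\asymp\delta^2p^{1/2}$ in Case 3, while $\Psi\asymp\delta^2p^{1/3}$ in Case 4. The two changes have identical squared entries, yet the second needs a segment longer by a factor $p^{1/6+o(1)}$. In both cases $\mu$ and $\Phi$ are of order $\delta^2p^{1/3}$, so the gain in Case 3 is due entirely to the scan (6).

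**Remark 4.1.** No bound in terms of $\Psi$ alone can remove the factor $\log p$ in (1). For $R=I_p$, one changed pair and a perfect matching of changed pairs both have $\Psi=\delta^2$. The first needs order $\delta^{-2}\log p$ observations, by the second moment argument of [5]. For the second, order $\delta^{-2}$ suffices by [6].

## 5. Conclusion

We have determined, within a factor $\log p$, the shortest segment in which any given change of a well-conditioned correlation matrix can be detected. Within that factor, nothing is lost by not knowing the baseline, the change point or the volatilities. For sums of functions of few variables, the threshold depends only on the largest entry, the largest row norm and the Frobenius norm of the change. One fast test attains this second threshold for all patterns, up to logarithmic factors.

The scans in Theorem 3.1 depend on the pattern, and we do not claim that a single test attains $\Psi$ for all patterns. Theorem 3.4 is evidence of computational hardness when $\Phi\ll\Psi$, but it is not a lower bound for all polynomial-time algorithms. Strong factors, which violate Assumption 1, and serial dependence of the $\boldsymbol x_t$ are not covered.

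## Appendix A. Proofs of Main Results

### A.1. Auxiliary results

Let $\|A\|_4=\|A^\top A\|_F^{1/2}$ be the Schatten 4-norm. Let $\zeta$ be a standard Gaussian vector. For $0<\rho<1$, the operator
$$
\mathcal O_\rho f(x)=\mathbb Ef\big(\rho x+\sqrt{1-\rho^2}\,\zeta\big)
$$
multiplies the Hermite component of $f$ of degree $n$ by $\rho^n$. We use four known results, whose constants are absolute.

**Lemma A.1.**

*(a) (Macaev; see [9, Chapter III].) For every matrix $A$ and every total order $\prec$ on $[p]$, $\|(A_{ij}1\{j\prec i\})_{i,j}\|_4\le C\|A\|_4$.*

*(b) (Nelson; see [11, Chapter 5].) Under the standard Gaussian measure, $\|\mathcal O_\rho f\|_{L^r}\le\|f\|_{L^2}$ for $r=1+\rho^{-2}$. In particular, a Hermite component of degree $n$ satisfies $\|f\|_{L^r}\le(r-1)^{n/2}\|f\|_{L^2}$ for $r\ge2$.*

*(c) (Maurey and Pisier; see [17].) For smooth Lipschitz $F$, $\mathbb Ee^{F(\zeta)-\mathbb EF(\zeta)}\le\mathbb Ee^{\pi^2|\nabla F(\zeta)|^2/8}$.*

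*(d) (Hanson and Wright; see the proof of Theorem 1.1 in [20].) Let $z$ have independent centred coordinates bounded by 2. If $A$ has zero diagonal and $\|A\|\le c$, then $\mathbb Ee^{z^\top Az}\le e^{C\|A\|_F^2}$.*

Write $(n)_r=n(n-1)\cdots(n-r+1)$. For $r\le n$ we have $(n)_r\ge(n!)^{r/n}\ge(n/e)^r$.

**Lemma A.2.** *If $\pi$ is a uniform bijection between two sets of size $n$ and $u_{il}\ge0$, then*
$$
\mathbb E\prod_i(1+u_{i\pi(i)})\le\exp\Big(\frac en\sum_{i,l}u_{il}\Big).
$$

*Proof.* Expand the product. The terms of degree $r$ have total expectation at most $(\sum u_{il})^r/\{r!\,(n)_r\}$. Sum over $r$. $\square$

The Gaussian splitting in the next proof was used by Barber and Kolar [3] for linear forms in signs.

**Lemma A.3.** *Let $x\sim N(0,\Sigma)$, where $\Sigma$ has spectrum in $[1/K,K]$, and let $s=\mathrm{sign}(x)$. Then $\|\mathbb Ess^\top\|\le C$, and*
$$
\mathbb E\exp(s^\top As-\mathbb Es^\top As)\le\exp(C\|A\|_F^2)\qquad\text{whenever }\|A\|\le c .
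$$

*Proof.* Write $x=K^{-1/2}\xi+(\Sigma-I/K)^{1/2}\zeta$ with independent standard Gaussian vectors $\xi,\zeta$. Then $b=\mathbb E(s\mid\zeta)$ is a smooth, odd, $K$-Lipschitz function of $\zeta$. Given $\zeta$, the vector $z=s-b$ has independent centred coordinates.

Lemma A.1(c) gives $\mathbb Ee^{v^\top b}\le e^{C|v|^2}$ for all $v$. Hence $\|\mathbb Ess^\top\|\le\|\mathbb Ebb^\top\|+1\le C$. Also, for any fixed $C_1$ and small enough $\|A\|$,
$$
\mathbb Ee^{C_1|Ab|^2}=\mathbb Ee^{\sqrt{2C_1}\,\xi^\top Ab}\le\mathbb Ee^{C|A^\top\xi|^2}\le e^{C\|A\|_F^2}.
$$

Since $s_i^2=1$, we may assume that $A$ is symmetric with zero diagonal. Then
$$
s^\top As-\mathbb Es^\top As=(b^\top Ab-\mathbb Eb^\top Ab)+2b^\top Az+z^\top Az .
$$
Apply Hölder's inequality with three equal exponents. The first two resulting exponential moments are at most $\mathbb Ee^{C_1|Ab|^2}$, by Lemma A.1(c) and Hoeffding's lemma respectively. The third is bounded by Lemma A.1(d), conditionally on $\zeta$. $\square$

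Let $E=h^{-1}\sum_t\pm(\boldsymbol s_t\boldsymbol s_t^\top-\mathbb E\boldsymbol s_t\boldsymbol s_t^\top)$, with fixed signs and at most $2h$ distinct times $t$. Under Assumption 1, Lemma A.3 and Chernoff's bound give, for every matrix $A$ and every $z>0$,
$$
\mathbb P_g\left\{|\langle A,E\rangle|>C\left(\|A\|_F\sqrt{z/h}+\|A\|\,z/h\right)\right\}\le2e^{-z}. \tag{7}
$$

Reversing time changes the sign of every $Z_t$ and leaves (2) unchanged. We may therefore assume that the shorter segment is the last one. By the arcsine formula for Gaussian signs, under $\mathbb P_g$,
$$
\mathbb EZ_t=\Theta\,1\{t\le m\},\qquad\Theta_{ij}=\frac2\pi\{\arcsin(R+\Delta^g)_{ij}-\arcsin R_{ij}\}.
$$
Lemma A.3 gives $\|\Theta\|\le C$.

**Lemma A.4.** *We have $\Theta=\frac2\pi(\Delta^g+\Xi)$, where $\Xi_{ij}=\kappa_{ij}\Delta^g_{ij}$ with $\kappa_{ij}\ge0$. Moreover, $\|\Xi\|^2\le C_0\,\mu(\Delta)$ for a constant $C_0\ge1$ depending only on $K$.*

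*Proof.* The off-diagonal entries of $R$ and $R+\Delta^g$ have modulus at most $1-1/K$. On this range $0\le\arcsin'(r)-1\le Cr^2$. By the mean value theorem,
$$
0\le\kappa_{ij}\le C\{R_{ij}^2+(R+\Delta^g)_{ij}^2\},
$$
so $\sum_j\kappa_{ij}\le C$. The norm of the symmetric matrix $\Xi$ is at most its largest absolute row sum. This is at most $C\max_{i,j}|\Delta_{ij}|\le C\sqrt{\mu(\Delta)}$. $\square$

The next lemma reduces both power theorems to estimates of the noise. Fix $L\ge\log2$ with $|\mathcal H|\le e^L$, and put $u=\sqrt{L/h}$. We say that a bound holds *with high probability* if, for each fixed $a>0$, it holds with probability at least $1-e^{-aL}$ when its constants are allowed to depend on $a$. For fixed $\sigma$ and $h$, let $E=U_h-\mathbb EU_h$ and $E'=U_h'-\mathbb EU_h'$. These two matrices are independent.

**Lemma A.5.** *Suppose that $\max_{\Lambda}\|\Lambda\Theta\|_F\le C$. Suppose also that, for each fixed $\sigma$ and $h\in\mathcal H$, with high probability,*
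$$
|\langle\Lambda\Theta,\Lambda E\rangle|+|\langle\Lambda\Theta,\Lambda E'\rangle|\le Cu\|\Lambda\Theta\|_F,\qquad|\langle\Lambda E,\Lambda E'\rangle|\le Cu^2\qquad\text{for all }\Lambda\in\mathcal F. \tag{8}
$$
*Then Algorithm 1 has power at least $1-\alpha$, provided that some $h\in\mathcal H$ satisfies $2h\le m$ and $h\max_\Lambda\|\Lambda\Theta\|_F^2\ge C'L$ for a large enough constant $C'$.*

*Condition (8) holds if, for some $k\ge1$,*
$$
\log|\mathcal F|\le CkL,\qquad kL\le Ch,\qquad\max_\Lambda\|\Lambda\|\le k^{-1/2},\qquad\max_\Lambda\|\Lambda^*\Lambda E\|_F\le Cuk^{-1/2}, \tag{9}
$$
*where the last bound is required with high probability. Here $\|\Lambda\|$ and the adjoint $\Lambda^*$ refer to the Frobenius inner product.*

*Proof.* Write $U_h=\beta\Theta+E$ and $U_h'=\beta'\Theta+E'$, where $\beta$ and $\beta'$ are the averages of $\sigma_t1\{t\le m\}$ over the two windows. For random $\sigma$, Hoeffding's inequality gives $|\beta|,|\beta'|\le Cu$ with high probability. Together with (8), this gives $h\langle\Lambda U_h,\Lambda U_h'\rangle\le CL$ for all $\Lambda$.

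For $\sigma\equiv1$ and $2h\le m$, we have $\beta=\beta'=1$. Then (8) gives
$$
h\langle\Lambda U_h,\Lambda U_h'\rangle\ge\tfrac12h\|\Lambda\Theta\|_F^2-CL .
$$
There are at most $(q+1)e^L$ pairs of a sign sequence and a window. A union bound, with $a$ depending only on $\alpha$, proves the first claim.

For the second claim, take $z=CkL$ in (7). Since $kL\le Ch$, the deviation in (7) is at most $Cu\sqrt k\,\|A\|_F$. Apply this to $E$ and $E'$ with $A=\Lambda^*\Lambda\Theta$, whose Frobenius norm is at most $k^{-1/2}\|\Lambda\Theta\|_F$. Then apply it to $E'$ with $A=\Lambda^*\Lambda E$, conditionally on $E$. A union bound over $\mathcal F$ gives (8). $\square$

### A.2. Proof of Theorem 2.1

(i) Under $H_0$, the $Z_t$ are independent and symmetric. Multiplying them by an extra independent sequence $\sigma^{(0)}$ of uniform signs does not change their law. The sequences $\sigma^{(0)},\sigma^{(0)}\sigma^{(1)},\dots,\sigma^{(0)}\sigma^{(q)}$ are independent and uniform, so $W_0,\dots,W_q$ are exchangeable. Hence $W_0$ is the strict maximum with probability at most $1/(q+1)\le\alpha$.

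(ii) We check (9) with $k=1$ and $L=\log(p\log T)$. The first three conditions are immediate. By (7), with high probability,
$$
\max_M\|\Lambda_M^*\Lambda_ME\|_F\le\max_{i,j}|E_{ij}|\le Cu .
$$
Next, $\max_M\|\Lambda_M\Theta\|_F^2=\Phi(\Theta)$. This is at most $\|\Theta\|^2\le C$, and by Lemma A.4 it is at least $(2/\pi)^2\Phi(\Delta)$.

Finally, $\Phi(\Delta)\le K^2$, so the hypothesis implies $m\ge4L$. Thus $\mathcal H$ contains an $h$ with $m/4<h\le m/2$, and Lemma A.5 applies. $\square$

### A.3. Proof of Theorem 3.1

Take $L=\log p$ and the single window $h=\lceil C_1L/\Psi\rceil$, where $\Psi=\Psi(\Delta)$ and $C_1\ge1$ is chosen at the end. Then $u^2\le\Psi$. Each of the families (5) and (6) contains at most $(2p)^k$ distinct maps.

**The case $\nu\le4C_0\mu$.** Use (5), and put $A=\Pi_S\Delta\Pi_S$. Then $\|A\|_F^2=k\mu$ and $\|A\|\le K$. Every $k\times k$ submatrix of $\Theta$ has Frobenius norm at most $\sqrt k\,\|\Theta\|$, so $|\Lambda_\gamma\Theta|\le C$. Lemma A.4 gives $\Lambda_g\Theta\ge(2/\pi)\sqrt\mu$.

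By (7) with $z=CkL$, with high probability,
$$
\max_\gamma\big(|\Lambda_\gamma E|+|\Lambda_\gamma E'|\big)\le C(u+u^2/\sqrt\mu)\le Cu .
$$
This gives (8).

**The case $\nu>4C_0\mu$.** Use (6). Here $\Psi=\nu$, and
$$
pk\nu^2=\|G\|_F^2\le\|\Delta\|^2\|\Delta\|_F^2\le K^2p\mu\le K^2p\nu .
$$
Hence $k\le K^2/\nu$ and $kL\le K^2h$. Also $\|\Lambda_\gamma\|^2\le\|G\|_F/(pk\nu)=(pk)^{-1/2}\le1/k$.

Since $\mathrm{tr}\,G\le\sqrt k\,\|G\|_F$, every matrix $X$ satisfies
$$
\|\Lambda_\gamma X\|_F^2\le\frac{\|X\|^2\,\mathrm{tr}\,G}{pk\nu}\le\|X\|^2 .
$$
In particular, $\|\Lambda_\gamma\Theta\|_F\le C$. Moreover, $\|\Lambda_g\Delta^g\|_F^2=\mathrm{tr}(G\Delta^2)/(pk\nu)=\nu$. Lemma A.4 therefore gives
$$
\|\Lambda_g\Theta\|_F\ge\frac2\pi\big(\sqrt\nu-\sqrt{C_0\mu}\big)\ge\frac{\sqrt\nu}{\pi}.
$$

It remains to check the last condition in (9). If $G^\gamma$ is supported on the $k$ variables in $S'$, then $\|\Lambda_\gamma^*\Lambda_\gamma E\|_F\le\|\Pi_{S'}E\|/\sqrt{pk}$. It thus suffices to show that, with high probability,
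$$
\max_{|S'|=k}\|\Pi_{S'}E\|\le C\sqrt p\,u . \tag{10}
$$
Recall that the norm of a symmetric $d\times d$ matrix is at most twice the largest modulus of its quadratic form on a fixed net of at most $9^d$ unit vectors [22, Chapter 4].

If $p\le h$, apply (7) on such a net with $z=C(p+L)$. This gives $\|E\|\le C\sqrt{(p+L)/h}$, which implies (10).

If $p>h$, let $V=h^{-1}\sum\boldsymbol s_t\boldsymbol s_t^\top$, where the sum is over the $2h$ observations entering $U_h$. Lemma A.3 gives $\|\mathbb EV\|\le C$. The net argument with $z=C(p+L)$ gives $\|V\|\le Cp/h$. With $z=CkL$ it gives $\max_{|S'|=k}\|V_{S'}\|\le C$. By the Cauchy–Schwarz inequality,
$$
\|\Pi_{S'}U_h\|\le(\|V_{S'}\|\,\|V\|)^{1/2}\le C\sqrt{p/h}.
$$
Since $\|\mathbb EU_h\|\le C$, (10) follows.

In both cases (8) holds and $\max_\Lambda\|\Lambda\Theta\|_F^2\ge c\Psi$, with constants that do not depend on $C_1$. Choose $C_1$ large enough for Lemma A.5. The hypothesis $m\Psi\ge C\log p$ then ensures $2h\le m$. $\square$

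### A.4. Proof of Theorem 3.2

All constants in this proof are absolute. Fix $p$. Let $F(\varepsilon)\ge0$ be the supremum of $\log\mathbb E_g\exp\langle A,(A')^g\rangle$ over patterns with $\Psi(A),\Psi(A')\le\varepsilon$. We show that, for small $\varepsilon$,
$$
F(\varepsilon)\le C\varepsilon^2+F(C\varepsilon^2). \tag{11}
$$
Since $F(\varepsilon)\le\varepsilon p\to0$ as $\varepsilon\to0$, iterating (11) gives $F(\varepsilon)\le2C\varepsilon^2$ once $C\varepsilon\le1/2$. This is the theorem.

**Step 1: ordering the variables.** Every nonempty $S$ contains an index $i$ with $\sum_{j\in S}A_{ij}^2\le\mu(A)$. Starting from $S=[p]$, place such an index last, remove it and repeat. This defines an order $\prec$. Put $B_{ij}=A_{ij}1\{j\prec i\}$, so that $A=B+B^\top$. Then
$$
\sum_jB_{ij}^2\le\varepsilon,\qquad\sum_iB_{ij}^2\le\varepsilon\sqrt p,\qquad\|B\|_F^2\le\varepsilon p,\qquad\|B\Pi_S\|_4^2\le C\varepsilon\sqrt{p|S|}. \tag{12}
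$$
The second bound uses $(A^2)_{jj}\le\nu(A)\sqrt p$. The fourth follows from Lemma A.1(a) applied to $A\Pi_S$, because $\|A\Pi_S\|_4^2=\|(A^2)_S\|_F$. Define $B'$ from $A'$ in the same way, using its own order.

**Step 2: decoupling.** Let $I$ be a uniform subset of $[p]$ of size $\lceil p/2\rceil$, and let $J$ be its complement. For $i\ne j$, the probability $\vartheta$ that $i\in I$ and $j\in J$ is at least $1/4$. Define
$$
X_I=\sum_{i\in I,\,j\in J}\omega_i\omega_jB_{ij}B'_{\pi(i)\pi(j)},\qquad
Y_I=\sum_{i\in I,\,j\in J}\omega_i\omega_jB_{ij}B'_{\pi(j)\pi(i)}.
$$
Then $\langle A,(A')^g\rangle=(2/\vartheta)\,\mathbb E_I(X_I+Y_I)$. Put $\kappa=4/\vartheta\le16$. The Jensen and Cauchy–Schwarz inequalities give
$$
\mathbb E_ge^{\langle A,(A')^g\rangle}\le\max_I\big(\mathbb E_ge^{\kappa X_I}\ \mathbb E_ge^{\kappa Y_I}\big)^{1/2}. \tag{13}
$$
From now on $I$ is fixed.

**Step 3: the term $Y_I$.** Given $\pi$, we have $Y_I=\omega_I^\top H\omega_J$, where $H_{ij}=B_{ij}B'_{\pi(j)\pi(i)}$. For unit vectors $v,w$, the first bound in (12) gives
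$$
|v^\top Hw|^2\le\Big(\sum_{i,j}v_i^2B_{ij}^2\Big)\Big(\sum_{i,j}w_j^2(B'_{\pi(j)\pi(i)})^2\Big)\le\varepsilon^2 .
$$
Since $\cosh x\le e^{x^2/2}$, replacing $\omega_I$ and then $\omega_J$ by standard Gaussian vectors can only increase the exponential moment. For small $\varepsilon$ this yields
$$
\mathbb E_\omega e^{\kappa Y_I}\le\det(\mathrm{Id}-\kappa^2H^\top H)^{-1/2}\le e^{\kappa^2\|H\|_F^2}.
$$

To average over $\pi$, introduce random partial maps $a:I\to J$ and $a':[p]\to[p]$. Their values are independent of each other and of $\pi$, with
$$
\mathbb P\{a(i)=j\}=B_{ij}^2/\varepsilon,\qquad\mathbb P\{a'(l)=l'\}=(B'_{ll'})^2/\varepsilon .
$$
A value is undefined with the remaining probability. Let $N$ count the $i\in I$ with $a'(\pi(a(i)))=\pi(i)$. Then $\|H\|_F^2=\varepsilon^2\,\mathbb E(N\mid\pi)$.

Fix $a$ and $a'$. Distinct counted indices have distinct images under $a$, so $r$ counted indices and their images are $2r$ distinct points. The values of $\pi$ on the images determine its values on the indices. A given set of $r$ indices is therefore counted with probability at most $p^r/(p)_{2r}$, and never if $2r>p$. Consequently,
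$$
\mathbb E\binom Nr\le\frac{e^{2r}}{r!},\qquad\mathbb Ee^{tN}\le\exp\{e^2(e^t-1)\}\quad(t\ge0).
$$
Jensen's inequality now gives
$$
\mathbb E_ge^{\kappa Y_I}\le\mathbb Ee^{\kappa^2\varepsilon^2N}\le e^{C\varepsilon^2}. \tag{14}
$$

**Step 4: the term $X_I$.** Condition on $(\pi(j),\omega_j)_{j\in J}$. For $i,l\in[p]$, put
$$
v_{il}=\sum_{j\in J}\omega_jB_{ij}B'_{l\pi(j)} .
$$
Then $X_I=\sum_{i\in I}\omega_iv_{i\pi(i)}$, and $|v_{il}|\le\varepsilon$ by (12). Average over the remaining signs, use $\cosh x\le1+x^2$ for $|x|\le1$, and apply Lemma A.2. The conditional expectation of $e^{\kappa X_I}$ is at most $\exp\{(2e\kappa^2/p)\sum_{i,l\in[p]}v_{il}^2\}$. Moreover,
$$
\sum_{i,l\in[p]}v_{il}^2=\langle G,(G')^g\rangle,\qquad G=\Pi_JB^\top B\Pi_J,\quad G'=(B')^\top B'.
$$

Let $\kappa_1=4e\kappa^2$. Let $\widetilde A$ and $\widetilde A'$ be the off-diagonal parts of $\sqrt{\kappa_1/p}\,G$ and $\sqrt{\kappa_1/p}\,G'$. These patterns do not depend on $g$. By the Cauchy–Schwarz inequality,
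$$
\big(\mathbb E_ge^{\kappa X_I}\big)^2\le\mathbb E_g\exp\Big(\frac{\kappa_1}p\sum_jG_{jj}G'_{\pi(j)\pi(j)}\Big)\cdot\mathbb E_g\exp\langle\widetilde A,(\widetilde A')^g\rangle . \tag{15}
$$
By (12), each number $\kappa_1G_{jj}G'_{ll}/p$ is at most $\kappa_1\varepsilon^2\le1$, and their sum over $j,l$ is at most $\kappa_1\varepsilon^2p$. Since $e^x\le1+2x$ on $[0,1]$, Lemma A.2 bounds the first factor in (15) by $e^{C\varepsilon^2}$.

For the second factor, (12) gives, for every $S$,
$$
\|\widetilde A_S\|_F^2\le\frac{\kappa_1}p\|B\Pi_S\|_4^4\le C\varepsilon^2|S|
$$
and
$$
\|\widetilde A\Pi_S\|_4\le\sqrt{\frac{\kappa_1}p}\Big(\|B\|\,\|B\Pi_S\|_4+\varepsilon\sqrt p\,|S|^{1/4}\Big)\le C\varepsilon(p|S|)^{1/4}.
$$
Thus $\Psi(\widetilde A)\le C\varepsilon^2$, and likewise $\Psi(\widetilde A')\le C\varepsilon^2$. The second factor in (15) is at most $e^{F(C\varepsilon^2)}$. Combining (13), (14) and (15) proves (11). $\square$

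### A.5. Proof of Theorem 3.3

Let $A$ be a pattern with $I_p+A$ positive definite. Let $Q_A$ be the law of a $p\times m$ matrix $X$ whose columns, given a uniform $g$, are independent $N(0,I_p+A^g)$. Write $Q=Q_0$ for the standard Gaussian law.

For a law $P$ with all moments, let $F_n(P)$ be the Hermite component of degree $n$ that satisfies $\mathbb E_Pf=\mathbb E_Q[F_n(P)f]$ for every Hermite component $f$ of degree $n$. This definition does not require $dP/dQ\in L^2(Q)$. We prove three lemmas and then combine them.

For $\boldsymbol i\in[p]^{2k}$, put $\tau(\boldsymbol i)=\mathbb E_g\prod_{a=1}^kA^g_{i_{2a-1}i_{2a}}$. Let $\mathcal I_D$ be the set of sequences $\boldsymbol i$ with at most $D$ distinct values. Let $F_n^{D}$ be the projection of $F_n(Q_A)$ on the span of the Hermite monomials that involve at most $D$ rows of $X$.

**Lemma A.6.** *The components $F_n(Q_A)$ vanish for odd $n$, and*
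$$
\|F_{2k}^{D}\|_{L^2(Q)}^2\le\frac{(m+k)^k}{k!}\sum_{\boldsymbol i\in\mathcal I_D}\tau(\boldsymbol i)^2. \tag{16}
$$
*Moreover, $\|F_{2k}(Q_A)\|_{L^2(Q)}^2\le\{C(m+k)\Psi(A)\}^k$.*

*Proof.* In terms of Wick products under $Q$ [11, Chapter 3],
$$
\|F_n^D\|_{L^2(Q)}^2=\frac1{n!}\sum_{\boldsymbol i\in\mathcal I_D}\ \sum_{\boldsymbol t\in[m]^n}\big(\mathbb E_{Q_A}\,{:}X_{i_1t_1}\cdots X_{i_nt_n}{:}\,\big)^2 .
$$
If $x\sim N(0,I+M)$, then $\mathbb Ee^{v^\top x-|v|^2/2}=e^{v^\top Mv/2}$. Differentiating at $v=0$ shows that the expectation above vanishes for odd $n$. For $n=2k$ it equals
$$
\sum_{\mathfrak p}\tau_{\mathfrak p}(\boldsymbol i)\prod_{\{a,b\}\in\mathfrak p}1\{t_a=t_b\},\qquad\tau_{\mathfrak p}(\boldsymbol i)=\mathbb E_g\prod_{\{a,b\}\in\mathfrak p}A^g_{i_ai_b},
$$
where $\mathfrak p$ runs over the pairings of $[2k]$.

Expand the square. For two pairings $\mathfrak p,\mathfrak q$, the sum over $\boldsymbol t$ gives $m^{\mathrm{cyc}(\mathfrak p,\mathfrak q)}$, where $\mathrm{cyc}$ counts the cycles in their union. The set $\mathcal I_D$ is invariant under permutations of positions, so the Cauchy–Schwarz inequality gives
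$$
\sum_{\boldsymbol i\in\mathcal I_D}\tau_{\mathfrak p}(\boldsymbol i)\tau_{\mathfrak q}(\boldsymbol i)\le\sum_{\boldsymbol i\in\mathcal I_D}\tau(\boldsymbol i)^2 .
$$
By Wick's formula, $\sum_{\mathfrak q}m^{\mathrm{cyc}(\mathfrak p,\mathfrak q)}=\mathbb E(\chi_m^2)^k=m(m+2)\cdots(m+2k-2)$. There are $(2k)!/(2^kk!)$ pairings $\mathfrak p$. This proves (16).

For $D=p$, the sum in (16) equals $\mathbb E_g\langle A,A^g\rangle^k$. In particular, all these moments are nonnegative. Theorem 3.2, applied to a multiple of $A$, gives $\mathbb E_g\exp\{c\langle A,A^g\rangle/\Psi(A)\}\le2$. Expanding the exponential yields $\mathbb E_g\langle A,A^g\rangle^k\le k!\,\{\Psi(A)/c\}^k$ for $k\ge1$, which proves the last claim. $\square$

The next lemma bounds the Kullback–Leibler divergence. The bound need not be small, since it will only be compared with the degree reached by Lemma A.6. The proof reveals a permutation one index at a time, in the spirit of entropy bounds for permanents [18].

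**Lemma A.7.** *Suppose that $\Sigma=I_p+A$ has spectrum in $[1/(2K^2),2K^2]$. Put $\mu=\mu(A)$. If $m\mu\le c$, then*
$$
\mathrm{KL}(Q_A\|Q)\le Cm^2(\mu+\mu^2\log p).
$$
*If at least half of the rows of $A$ are zero, then $\mathrm{KL}(Q_A\|Q)\le Cm^2\mu$.*

*Proof.* Relabelling $A$ does not change $Q_A$, so we may choose the order of the variables. At least $n=\lceil p/2\rceil$ rows of $A$ have squared norm at most $2\mu$. Place $n$ of them last, in an order to be chosen below. Order the others among themselves as in Step 1 of Section A.4. Then
$$
\sum_{j<i}A_{ij}^2\le2\mu\qquad\text{for every }i. \tag{17}
$$

Let $P$ be the law of $X$ with independent $N(0,\Sigma)$ columns, and denote the rows of $X$ by $X_1,\dots,X_p$. Let $\ell_i(\cdot\mid X_{<i})$ be the conditional density of $X_i$ given the earlier rows under $P$, relative to $N(0,I_m)$. Put $n_i=p-i+1$ and
$$
\ell(X)=\prod_i\ell_i(X_i\mid X_{<i}),\qquad
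w_i(X)=\frac1{2n_i}\sum_{j\ge i}\sum_{\pm}\ell_i(\pm X_j\mid X_{<i}),\qquad w=\prod_iw_i .
$$

For fixed $X$, generate a signed permutation as follows. At step $i$, choose an unused index $\pi(i)$ and a sign $\omega_i$ with probability proportional to $\ell_i(\omega_iX_{\pi(i)}\mid(gX)_{<i})$. The normalizing sum is $2n_iw_i(gX)$. Hence $g$ is generated with probability $(\ell/w)(gX)/(2^pp!)$, and therefore
$$
\mathbb E_g(\ell/w)(gX)=1\qquad\text{for every }X .
$$
The density $f=dQ_A/dQ$ and the measure $Q$ are invariant under signed permutations. It follows that $\mathbb E_P(f/w)=\mathbb E_Q(f\ell/w)=\mathbb E_Qf=1$. By invariance and Jensen's inequality,
$$
\mathrm{KL}(Q_A\|Q)=\mathbb E_P\log f\le\mathbb E_P\log w\le\sum_i(\mathbb E_Pw_i-1). \tag{18}
$$

To evaluate (18), consider one column $x$. Let $\hat x_i=\mathbb E(x_i\mid x_{<i})$. For $j\ge i$, let
$$
r_{ij}=\mathrm{Cov}(\hat x_i,x_j)=A_{i,<i}\,\Sigma_{<i}^{-1}A_{<i,j}.
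$$
By (17), $|r_{ij}|\le C\mu$. Write $\varphi_v$ for the $N(0,v)$ density. Given $x_j=z$, the variable $\hat x_i$ is $N(r_{ij}z,\,r_{ii}-r_{ij}^2)$. Therefore
$$
\mathbb E\,\frac{\varphi_{1-r_{ii}}(x_j-\hat x_i)}{\varphi_1(x_j)}=\int\varphi_{1-r_{ij}^2}\big((1-r_{ij})z\big)\,dz=\frac1{1-r_{ij}} .
$$
The same calculation applies to $-x_j$, and the columns are independent. Thus $\mathbb E_P\ell_i(\pm X_j\mid X_{<i})=(1\mp r_{ij})^{-m}$. Averaging the two signs cancels the linear term. Since $m|r_{ij}|\le1/2$ for small $c$, (18) gives
$$
\mathrm{KL}(Q_A\|Q)\le Cm^2\sum_i\frac1{n_i}\sum_{j\ge i}r_{ij}^2 . \tag{19}
$$

The terms $j=i$ contribute at most $C\mu^2\log p$ to the double sum. If at least half of the rows are zero, take the last $n$ rows to be zero rows. Then $r_{ii}=0$ for these rows and $n_i>p/2$ for the others, so the contribution is at most $C\mu^2\le C\mu$.

For the terms $j>i$, let $\Omega=\Sigma^{-1}$. The conditional covariance matrix $V$ of $(x_i,\dots,x_p)$ given $x_{<i}$ is the inverse of $\Omega_{\{i,\dots,p\}}$, and $V_{ij}=A_{ij}-r_{ij}$. We have $V_{ii}\le1$ and
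$$
\Omega_{>i,>i}V_{>i,i}=-\Omega_{>i,i}V_{ii}.
$$
It follows that
$$
\sum_{j>i}r_{ij}^2\le C\sum_{j>i}b_{ij},\qquad b_{ij}=A_{ij}^2+\Omega_{ij}^2 .
$$
Since $\Omega-I_p=-\Omega A$, we have $\sum_{i\ne j}b_{ij}\le C\|A\|_F^2\le Cp\mu$.

The indices $i\le p-n$ have $n_i>p/2$, so they contribute at most $C\mu$ to $\sum_in_i^{-1}\sum_{j>i}b_{ij}$. If $n\ge2$, put the last $n$ variables in a uniformly random order. Each $b_{ij}$ with $j>i>p-n$ then has mean at most $Cp\mu/\{n(n-1)\}$. The expected contribution of these indices is at most $Cp\mu/n\le C\mu$. Some order does at least this well, and (19) completes the proof. $\square$

The last lemma combines the two kinds of bound. Using moments for low degrees, and truncation and noise for high degrees, is a strategy of Hsieh et al. [10] for permutation-invariant binary vectors. Here the truncation is controlled by entropy, and no symmetry is needed.

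**Lemma A.8.** *Fix $\rho\in(0,1)$ and an integer $D\ge1$. Let $P$ have all moments, and let $P^\rho$ be the law of $\rho X+\sqrt{1-\rho^2}\,\zeta$ for independent $X\sim P$ and $\zeta\sim Q$. Suppose that $\|F_n(P)\|_{L^2(Q)}\le\eta^n$ for $1\le n\le2D$, where $\eta\le c$. Then*
$$
\mathrm{TV}(P^\rho,Q)\le C\eta+C\sqrt{\frac{\mathrm{KL}(P\|Q)+1}{D}} .
$$
*The constants depend only on $\rho$.*

*Proof.* We may assume that the divergence is finite. For a test $0\le\phi\le1$, put $\psi=\mathcal O_\rho\phi$. Then $0\le\psi\le1$ and $\mathbb E_{P^\rho}\phi-\mathbb E_Q\phi=\mathbb E_P\psi-\mathbb E_Q\psi$. Write $\psi=\psi_1+\psi_2$, where $\psi_1$ is the Hermite projection on degrees at most $D$. Then
$$
|\mathbb E_P\psi_1-\mathbb E_Q\psi|\le\sum_{n=1}^D\eta^n\le2\eta,\qquad\|\psi_2\|_{L^2(Q)}\le\rho^D .
$$

Let $r=1+\rho^{-2}$ and $r'=\max\{2,r/(r-2)\}$. The function $\psi_1$ is the image under $\mathcal O_\rho$ of a projection of $\phi$, so Lemma A.1(b) gives $\|\psi_1\|_{L^r(Q)}\le1$. Since $\psi_1^2$ has degree at most $2D$, Hölder's inequality and Lemma A.1(b) give, for small $c$,
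$$
\mathbb E_P\psi_1^2=\sum_{n=0}^{2D}\mathbb E_Q[F_n(P)\psi_1^2]\le\sum_{n=0}^{2D}(r'-1)^{n/2}\eta^n\le2 .
$$
Hence $\|\psi_2\|_{L^2(P)}\le3$.

Let $f=dP/dQ$. Since $\mathbb E_P(\log f)_+\le\mathrm{KL}(P\|Q)+1$, Markov's inequality gives
$$
P(f>\rho^{-D/2})\le C\{\mathrm{KL}(P\|Q)+1\}/D .
$$
Splitting on this event, we obtain
$$
\mathbb E_P|\psi_2|\le\rho^{-D/2}\|\psi_2\|_{L^2(Q)}+3\,P(f>\rho^{-D/2})^{1/2}.
$$
The first term is at most $\rho^{D/2}\le CD^{-1/2}$, and the lemma follows. $\square$

**Completion of the proof.** Let $\lambda=\lambda_{\min}(R)\in[1/K,1]$. On the shorter segment, represent the data as
$$
\boldsymbol x_t=\sqrt\lambda\,\boldsymbol\xi_t+\boldsymbol e_t,\qquad\boldsymbol e_t\sim N(0,R-\lambda I_p). \tag{20}
$$
The matrix $X$ with columns $\boldsymbol\xi_t$ has law $Q$ under $\mathbb P_0$ and law $Q_{\Delta/\lambda}$ under $\overline{\mathbb P}$. The $\boldsymbol e_t$ and the longer segment are independent of $X$, and have the same law under both hypotheses. Hence
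$$
\mathrm{TV}(\mathbb P_0,\overline{\mathbb P})\le\mathrm{TV}(Q,Q_{\Delta/\lambda}).
$$

Put $\rho^2=1-1/(2K)$ and $A=\Delta/(\lambda\rho^2)$. By Assumption 1, the spectrum of $I_p+\Delta/\lambda$ lies in $[1/K,K^2]$, so that of $I_p+A$ lies in $[1/(2K),2K^2]$. Also $Q_{\Delta/\lambda}=(Q_A)^\rho$ and $\Psi(A)\le C\Psi(\Delta)$.

Let $M=m+\log p$, or $M=m$ if at least half of the rows of $\Delta$ are zero. Put $\varepsilon=M\Psi(\Delta)$. We may assume that $\varepsilon$ is small, since otherwise the theorem is trivial. Take $D=\lceil M/\sqrt\varepsilon\rceil$.

For $k\le D$ we have $(m+k)\Psi(\Delta)\le3\sqrt\varepsilon$. By Lemma A.6, the hypothesis of Lemma A.8 holds for $P=Q_A$ with $\eta=C\varepsilon^{1/4}$. By Lemma A.7, $\mathrm{KL}(Q_A\|Q)\le C\varepsilon M$, so
$$
\{\mathrm{KL}(Q_A\|Q)+1\}/D\le C\sqrt\varepsilon .
$$
Lemma A.8 gives $\mathrm{TV}(Q,Q_{\Delta/\lambda})\le C\varepsilon^{1/4}$. $\square$

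### A.6. Proof of Theorem 3.4

Use (20), and put $A=\Delta/\lambda$ and $\Phi=\Phi(A)\le K^2\Phi(\Delta)$. Replace $f$ by its conditional expectation given $X$. This preserves its order and both of its means, and does not increase its null variance.

For small $c$, every principal submatrix of $A$ of size at most $D$ has norm at most $D\sqrt\Phi<1$. The marginal of $Q_A$ on at most $D$ rows therefore has a square integrable density with respect to $Q$. We may thus expand each $f_S$ in Hermite polynomials and integrate term by term. By the Cauchy–Schwarz inequality,
$$
|\mathbb E_{Q_A}f-\mathbb E_Qf|^2\le\mathrm{Var}_Q(f)\sum_{k\ge1}\|F_{2k}^D\|_{L^2(Q)}^2 . \tag{21}
$$

We bound the sum in (16). A sequence $\boldsymbol i\in[p]^{2k}$ with $v$ distinct values defines a multigraph $H$ with $v$ vertices and the $k$ edges $\{i_{2a-1},i_{2a}\}$. Since $A$ has zero diagonal and the signs $\omega_i$ are independent, $\tau(\boldsymbol i)=0$ unless $H$ has no loops and all its degrees are even. In that case $2\le v\le k$, and
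$$
|\tau(\boldsymbol i)|\le\frac{\hom(H)}{(p)_v},\qquad\hom(H)=\sum_{\chi:V(H)\to[p]}\ \prod_{\{a,b\}\in E(H)}|A_{\chi(a)\chi(b)}| .
$$
We claim that
$$
\hom(H)\le\Phi^{k/2}p^{v/2}. \tag{22}
$$

Both sides are multiplicative over components, so assume that $H$ is connected. Its degrees are even, so it has no bridge. By Robbins' ear decomposition [19], it can be built from a cycle by adding paths one at a time. Each added path has $r\ge0$ new interior vertices, and its endpoints, which may coincide, are already present.

Let $|A|$ be the matrix of absolute values of the entries of $A$. Summing over the interior vertices of the last path gives an entry of $|A|^{r+1}$. For $r=0$, this is at most $\Phi^{1/2}$. For $r\ge1$, it is at most
$$
\Big(\max_i\sum_jA_{ij}^2\Big)\|A\|_F^{r-1}\le\Phi^{(r+1)/2}p^{r/2}.
$$
Remove the paths in reverse order. The remaining cycle, of length $l\ge2$, contributes $\mathrm{tr}(|A|^l)\le\|A\|_F^l\le(\Phi p)^{l/2}$. Multiplying these bounds proves (22).

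Put $d=\min(k,D)$. There are at most $d^{2k}$ partitions of the $2k$ positions into at most $d$ classes. A partition with $v$ classes corresponds to $(p)_v$ sequences, and $p^v/(p)_v\le e^k$. Hence (22) gives
$$
\sum_{\boldsymbol i\in\mathcal I_D}\tau(\boldsymbol i)^2\le(ed^2\Phi)^k .
$$
By (16) and $k!\ge(k/e)^k$,
$$
\|F_{2k}^D\|_{L^2(Q)}^2\le\Big\{\frac{e^2(m+k)d^2\Phi}{k}\Big\}^k\le\{e^2D(m+D)\Phi\}^k .
$$
The term $k=1$ vanishes. Summing the geometric series over $k\ge2$ in (21) completes the proof. $\square$
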